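\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\val}{\operatorname{val}}
\allowdisplaybreaks

\begin{document}
\baselineskip=17pt

\title[Risk-sensitive semi-Markov games]{Risk-sensitive Semi-Markov Games with General Sojourn Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study risk-sensitive average cost semi-Markov games with positive risk parameters and no moment or tail condition on the sojourn times. The state space is countable, the costs are bounded below, and the usual continuity, compactness and non-explosion conditions are in force. We prove that the zero-sum game has a value. Under irreducibility the $N$-player game has a history dependent $\varepsilon$-Nash equilibrium for every $\varepsilon>0$. Exact Nash equilibria and saddle points exist if, in addition, the state space is finite and either the action sets are finite or the time averages of the running costs converge uniformly. For finite irreducible models with nonnegative immediate costs, we find the sharp bound on the span of the running costs that guarantees a stationary equilibrium.
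\end{abstract}

\maketitle

\section{Introduction}
This paper deals with zero-sum and non-zero sum semi-Markov games under the risk-sensitive average criterion, when the sojourn times may be unbounded and need not have any finite moment. We work with a countable state space, compact action sets, continuous data, costs bounded below, positive risk parameters and the standard condition that rules out explosion. In this setting the zero-sum game has a value (Theorem \ref{value}). Our main result, Theorem \ref{main}, concerns $N$ players. It says that irreducibility of the embedded chain is enough for the existence of $\varepsilon$-Nash equilibria. It also gives an exact equilibrium when the state space is finite and either the action sets are finite or the time averages of the running costs converge uniformly. Under the latter hypotheses the zero-sum game has a saddle point (Theorem \ref{saddle}). The equilibria are history dependent, and in general they have to be. For finite irreducible models with bounded running costs and nonnegative immediate costs, we show that stationary equilibria exist whenever
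\[
\theta_m(\sup\rho^m-\inf\rho^m)\le\lambda\quad\text{for every player } m.
\]
Here $\theta_m$ is the risk parameter, $\rho^m$ is the running cost and $\lambda$ is the exponential decay rate of the sojourn time tails. For every sojourn time distribution with $\lambda<\infty$, this bound is the best possible.

Risk-sensitive control of Markov chains goes back to Howard and Matheson \cite{HM}; see \cite{BB} for a survey. Average cost games in discrete time are treated in \cite{BG14,BR,GGPP} in the zero-sum case and in \cite{BG18,WC,BPPS} in the non-zero sum case. On infinite state spaces these papers obtain stationary equilibria under conditions on the recurrence of the chain or on the size of the costs. The semi-Markov control problem was solved in \cite{CCC} for finitely many states and bounded sojourn times. The work closest to ours is that of Bhabak and Saha \cite{BS}. They consider two players, a finite irreducible chain and sojourn times in a fixed compact interval. They obtain a stationary saddle point and, when there are no immediate costs and the risk parameter is small, a stationary Nash equilibrium. They pose the extension to more general state spaces and sojourn time distributions as an open problem. Chen and Guo \cite{CG} later obtained stationary saddle points for zero-sum semi-Markov games on compact state spaces. We treat the problem of \cite{BS} for countable state spaces and general sojourn times. Both existence results of \cite{BS} are contained in Corollary \ref{threshold}, which needs no bound on the risk parameter in their setting. Uncountable state spaces are not considered here.

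With unbounded sojourn times, one long sojourn can determine the growth rate of the exponential cost. This effect is known from the large deviations of renewal processes \cite{LMZ,MZ}. In a game it makes the cost discontinuous in the mixed actions, and the usual optimality equations no longer suffice. We pass to the Laplace transform in time, which leads to a total cost game with possibly infinite data. Several ingredients of the proofs are classical. The least fixed point construction comes from positive stochastic games \cite{MP}. Supporting a pure play by minmax threats is the method of the folk theorem, used for stochastic games in \cite{TR}. Reducing the problem to a discrete-time one with a real parameter $g$ follows \cite{CCC,BS}.

Section 2 sets up the zero-sum game and Section 3 analyses it. Sections 4 and 5 do the same for the non-zero sum game. Stationary equilibria are the subject of Section 6. Section 7 contains examples on the need for the hypotheses, and Section 8 concludes.

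\section{Zero-Sum Game Model}
The same dynamics will be used in Section 4, so we describe them for $N\ge2$ players. The zero-sum game is the case $N=2$. The data are as follows.
\begin{itemize}
\item The state space $S$ is finite or countably infinite.
\item In state $i$, player $m$ has a nonempty compact metric space $A^m(i)$ of actions. We put $A(i)=\prod_mA^m(i)$ and $\K=\{(i,a):i\in S,\ a\in A(i)\}$.
\item $C:\K\to\mathbb R$ is the immediate cost of player 1, and $\rho_{(i,a)}:[0,\infty)\to\mathbb R$ is the running cost. We write $R(i,a,s)=\int_0^s\rho_{(i,a)}(u)\,du$.
\item $F_{i,a}$ is the distribution function of the sojourn time, with $F_{i,a}(0)=0$.
\item $[p_{ij}(a)]$ is the transition law, with $\sum_jp_{ij}(a)=1$.
\end{itemize}
At stage $n$ the state is $X_n$, and the players independently choose the components of $A_n\in A(X_n)$. Given the past and $A_n$, the sojourn time $S_n$ and the next state $X_{n+1}$ are independent, with laws $F_{X_n,A_n}$ and $p_{X_n\cdot}(A_n)$. Let $T_n=S_0+\dots+S_{n-1}$ and $\HH_n=(X_0,A_0,S_0,\dots,X_n)$.

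\begin{definition}
A policy of player $m$ is a sequence $\pi^m=(\pi^m_n)$ of stochastic kernels, where $\pi^m_n(\cdot|\HH_n)$ is a probability measure on $A^m(X_n)$. It is Markov if this measure depends only on $(n,X_n)$, and stationary if it depends only on $X_n$.
\end{definition}

A profile $\pi=(\pi^1,\dots,\pi^N)$ and an initial state $i$ determine a law $\PP_i^\pi$ with expectation $\E_i^\pi$. We write $\pi_n=\bigotimes_m\pi_n^m(\cdot|\HH_n)$ for the conditional law of $A_n$, and $\phi(i)=\bigotimes_m\phi^m(i)$ for a stationary profile $\phi$. The superscript $-m$ refers to the players other than $m$. The set $\mathcal P(Y)$ of probability measures on $Y$ carries the weak topology. A measure in place of an argument means integration, as in $f(i,\mu)=\int f(i,a)\mu(da)$. We use the convention $0\cdot\infty=0$.

\begin{assumption}\label{A1}\mbox{}
\begin{itemize}
\item[(i)] For $i,j\in S$, the maps $a\mapsto C(i,a)$, $a\mapsto p_{ij}(a)$ and $(a,s)\mapsto\rho_{(i,a)}(s)$ are continuous, and $a\mapsto F_{i,a}$ is weakly continuous.
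\item[(ii)] There is $K\ge0$ with $C\ge-K$ and $\rho\ge-K$.
\item[(iii)] There are $\delta,\eta>0$ with $F_{i,a}(\delta)\le1-\eta$ for all $(i,a)\in\K$.
\end{itemize}
\end{assumption}

Assumption \ref{A1} is in force throughout the paper. By (iii) and the conditional Borel--Cantelli lemma, $T_n\to\infty$ almost surely. For finite $S$, (iii) follows from (i). Indeed, if $F_{i,a_k}(1/k)>1/2$ and $a_k\to a$, then $F_{i,a}(s)\ge1/2$ for every $s>0$, which is impossible.

For $T_n\le t<T_{n+1}$, the cost accumulated by time $t$ is
\[
\mathcal C_t=\sum_{k<n}\big[C(X_k,A_k)+R(X_k,A_k,S_k)\big]+C(X_n,A_n)+R(X_n,A_n,t-T_n).
\]
Given $\theta>0$, the criterion is
\begin{equation}\label{J}
J(i,\pi)=\limsup_{t\to\infty}\frac1{\theta t}\log\E_i^\pi\big[e^{\theta\mathcal C_t}\big],
\end{equation}
which may be $+\infty$. Replacing $(C,\rho,\theta)$ by $(\theta C,\theta\rho,1)$ multiplies $J$ by $\theta$. We therefore take $\theta=1$ unless it is displayed.

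\begin{definition}
Let $N=2$. The zero-sum game has the value $V$ if, for all $i$,
\[
V(i)=\inf_{\pi^1}\sup_{\pi^2}J(i,\pi^1,\pi^2)=\sup_{\pi^2}\inf_{\pi^1}J(i,\pi^1,\pi^2).
\]
A policy $\pi^1$ is optimal if $J(i,\pi^1,\pi^2)\le V(i)$ for all $i$ and $\pi^2$. Optimality for player 2 is defined by the reverse inequality. A pair of optimal policies is a saddle point.
\end{definition}

\section{Analysis of Zero-Sum Game}
The lemmas and the proposition of this section hold for every $N$. For $g\in\mathbb R$ and $(i,a)\in\K$ let
\begin{align*}
q_g(i,a)&=e^{C(i,a)}\int_0^\infty e^{R(i,a,s)-gs}\,dF_{i,a}(s),\\
r_g(i,a)&=e^{C(i,a)}\int_0^\infty\!\int_0^se^{R(i,a,u)-gu}\,du\,dF_{i,a}(s).
\end{align*}
Both take values in $(0,\infty]$ and are nonincreasing in $g$. Multiplying the integrands by continuous cut-offs in $s$ exhibits them as increasing limits of continuous functions of $(g,a)$. Hence they are lower semicontinuous (l.s.c.) in $(g,a)$. For $U:S\to[0,\infty]$ put
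\[
Q_gU(i,a)=q_g(i,a)\sum_jp_{ij}(a)U(j),\qquad L_gU=r_g+Q_gU.
\]
Then $L_gU(i,\cdot)$ is l.s.c., and $L_gU_k\uparrow L_gU$ whenever $U_k\uparrow U$. For finite $S$, the same cut-offs show that
\begin{equation}\label{lsc}
(g,h,\mu)\mapsto Q_gh(i,\mu)\ \text{ is l.s.c. on }\mathbb R\times[0,\infty)^S\times\mathcal P(A(i)).
\end{equation}
For l.s.c. $f:A(i)\to[0,\infty]$ define
\[
\val_mf=\sup_\nu\inf_{a^m\in A^m(i)}f(a^m,\nu),
\]
where $\nu$ ranges over the product probability measures on $\prod_{l\ne m}A^l(i)$. Finally, let
\begin{equation}\label{v}
\begin{gathered}
\Gamma_gU(i)=\val_1L_gU(i,\cdot),\qquad U_g=\lim_{n\to\infty}\Gamma_g^n0,\\
v(i)=\inf\{g:U_g(i)<\infty\},
\end{gathered}
\end{equation}
with $\inf\emptyset=\infty$. The limit is increasing. The function $U_g$ is positive because $\min_ar_g(i,a)>0$, and it is nonincreasing in $g$.

\begin{theorem}\label{value}
Let $N=2$ and let Assumption \ref{A1} hold. The zero-sum game has the value $V=v$, and player 2 has an optimal policy. For each real $g$, player 1 has a stationary policy $\phi^1_g$ such that $J(i,\phi^1_g,\pi^2)\le g$ for all $\pi^2$ and all $i$ with $V(i)<g$.
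\end{theorem}

The proof rests on the Laplace transform
\[
W_g(i,\pi)=\int_0^\infty e^{-gt}\,\E_i^\pi\big[e^{\mathcal C_t}\big]\,dt.
\]
For fixed $g$ let
\[
M_n=\exp\sum_{k<n}\big[C(X_k,A_k)+R(X_k,A_k,S_k)-gS_k\big].
\]
Since $S_n$ and $X_{n+1}$ are conditionally independent,
\begin{equation}\label{step}
\E_i^\pi[M_{n+1}U(X_{n+1})\,|\,\HH_n]=M_n\,Q_gU(X_n,\pi_n).
\end{equation}
We denote by $\pi[\HH_n]$ the continuation of $\pi$ after the history $\HH_n$.

\begin{lemma}\label{laplace}\mbox{}
\begin{itemize}
\item[(i)] $J(i,\pi)=\inf\{g:W_g(i,\pi)<\infty\}$. Moreover, $J$ is bounded below by a real constant independent of $i$ and $\pi$.
\item[(ii)] For every $n$,
\begin{align*}
W_g(i,\pi)&=\sum_{k\ge0}\E_i^\pi[M_kr_g(X_k,A_k)]\\
&=\sum_{k<n}\E_i^\pi[M_kr_g(X_k,A_k)]+\E_i^\pi\big[M_nW_g(X_n,\pi[\HH_n])\big].
\end{align*}
\item[(iii)] If $U:S\to[0,\infty]$ and $L_gU(X_n,\pi_n)\le U(X_n)$ for all $n$, then $W_g(i,\pi)\le U(i)$.
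\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $u(t)=\E_i^\pi[e^{\mathcal C_t}]$ and $0\le s\le\delta$. On the event $\{T_n\le t<T_{n+1},\ S_{n+1}>\delta\}$ there is at most one jump in $(t,t+s]$, so $\mathcal C_{t+s}\ge\mathcal C_t-K(1+\delta)$. The variable $e^{\mathcal C_t}1_{\{T_n\le t<T_{n+1}\}}$ is a function of $\HH_{n+1}$, and $\PP_i^\pi(S_{n+1}>\delta|\HH_{n+1})\ge\eta$. Summing over $n$ gives
\begin{equation}\label{harnack}
u(t+s)\ge c\,u(t),\qquad c=\eta e^{-K(1+\delta)}.
\end{equation}
Iteration yields $J\ge\delta^{-1}\log c$. Integration over $[t,t+\delta]$ yields
\[
W_g(i,\pi)\ge c\delta e^{-|g|\delta}e^{-gt}u(t),
\]
so $W_g<\infty$ implies $J\le g$. Conversely, if $J<g$, then $e^{-gt}u(t)$ decays exponentially. By \eqref{harnack}, $u$ is then also bounded on bounded intervals. Hence $W_g<\infty$.

(ii) The integral of $e^{\mathcal C_t-gt}$ over $[T_k,T_{k+1})$ has conditional expectation $M_kr_g(X_k,A_k)$ given $(\HH_k,A_k)$. This proves the first equality. The second follows by conditioning the terms with $k\ge n$ on $\HH_n$.

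(iii) By \eqref{step} and induction,
\[
U(i)\ge\sum_{k<n}\E_i^\pi[M_kr_g(X_k,A_k)]+\E_i^\pi[M_nU(X_n)].
\]
Drop the last term and let $n\to\infty$.
\end{proof}

A one-stage game with l.s.c. costs need not have an equilibrium. The next lemma provides what we need instead. We use the fact that a game with compact metric action spaces and continuous costs has a mixed Nash equilibrium \cite{Fan,Gl}. In the two-person zero-sum case this is the minimax theorem.

\begin{lemma}\label{oneshot}
Let all functions below be l.s.c. from $A(i)$ to $[0,\infty]$.
\begin{itemize}
\item[(i)] If $f_k\uparrow f$, then $\val_mf_k\uparrow\val_mf$.
\item[(ii)] Given $f^1,\dots,f^N$, there is a product probability measure $\mu$ with $f^m(\mu)\le\val_mf^m$ for all $m$.
\item[(iii)] If $N=2$, then for each $f$ there is $\mu^1\in\mathcal P(A^1(i))$ with $f(\mu^1,a^2)\le\val_1f$ for all $a^2$.
\end{itemize}
\end{lemma}
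\begin{proof}
(i) Fix $\nu$. The functions $f_k(\cdot,\nu)$ are l.s.c. by Fatou's lemma and increase to $f(\cdot,\nu)$. Their sublevel sets are compact and nested, so their infima increase to the infimum of $f(\cdot,\nu)$. Now interchange the suprema over $k$ and $\nu$.

(ii) Choose continuous real functions $f^m_k\ge0$ with $f^m_k\uparrow f^m$. Let $\mu_k$ be a Nash equilibrium for the costs $(f^m_k)_m$. For $l\le k$,
\[
f^m_l(\mu_k)\le f^m_k(\mu_k)=\min_{a^m}f^m_k(a^m,\mu_k^{-m})\le\val_mf^m.
\]
Along a subsequence, $\mu_k$ converges to a product measure $\mu$. Let $k\to\infty$ and then $l\to\infty$.

(iii) For continuous $f_k\uparrow f$, the minimax theorem gives $\mu^1_k$ with $f_k(\mu^1_k,a^2)\le\val_1f_k\le\val_1f$ for all $a^2$. Pass to the limit as in (ii).
\end{proof}

By part (i), $\Gamma_g$ commutes with increasing limits. Consequently
\begin{equation}\label{fixed}
U_g=\Gamma_gU_g,\qquad\text{and}\qquad U_g\le U\ \text{ whenever }\ \Gamma_gU\le U.
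\end{equation}

We shall also use Kuhn's theorem in the following form \cite{Au}. Given policies $\pi^{l}_{(k)}$, $k\ge1$, of player $l$ and probability weights $w_k$, there is a policy $\hat\pi^l$ such that
\[
\PP_i^{\hat\pi^l,\pi^{-l}}=\sum_kw_k\PP_i^{\pi^l_{(k)},\pi^{-l}}\qquad\text{for all $i$ and $\pi^{-l}$.}
\]

\begin{proposition}\label{punish}
The players $2,\dots,N$ have policies $\hat\pi^{-1}$ such that $W_g(i,\pi^1,\hat\pi^{-1})=\infty$ for all $i$, all $\pi^1$ and all $g<v(i)$.
\end{proposition}
\begin{proof}
\textbf{Step 1:} Fix $g$ and let $G(i)=\sup_{\pi^{-1}}\inf_{\pi^1}W_g(i,\pi^1,\pi^{-1})$. We show that $G\ge U_g$. Put $G_k=(1-1/k)\min\{G,k\}$, so that $G_k\uparrow G$. Policies may depend on the initial state. Hence there is one $\pi^{-1}$ with $W_g(j,\pi^1,\pi^{-1})\ge G_k(j)$ for all $j$ and $\pi^1$.

Starting from $i$, let the opponents use a product measure $\nu$ at stage $0$ and then begin $\pi^{-1}$ afresh. By Lemma \ref{laplace}(ii) with $n=1$ and by \eqref{step}, this guarantees $W_g\ge\inf_{a^1}L_gG_k(i,a^1,\nu)$. Thus $G\ge\Gamma_gG_k$. Letting $k\to\infty$ gives $G\ge\Gamma_gG$, and \eqref{fixed} gives $G\ge U_g$.

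\textbf{Step 2:} Let $(i_k,g_k)_{k\ge1}$ list all pairs $(i,g)$ with $g$ rational and $g<v(i)$, each of them infinitely often. If there is no such pair, there is nothing to prove. By Step 1 we can choose $\pi^{-1}_{(k)}$ with
\[
W_{g_k}(i_k,\pi^1,\pi^{-1}_{(k)})\ge2^{kN}\qquad\text{for all }\pi^1.
\]
For each $l\ge2$, let $\hat\pi^l$ be the mixture of the policies $\pi^l_{(k)}$ with weights $2^{-k}$. Applying Kuhn's theorem one player at a time, we get
\[
\PP_i^{\pi^1,\hat\pi^{-1}}\ge2^{-k(N-1)}\,\PP_i^{\pi^1,\pi^{-1}_{(k)}}.
\]
Hence $W_{g_k}(i_k,\pi^1,\hat\pi^{-1})\ge2^k$ for every $k$. Each pair occurs infinitely often, so the claim holds for rational $g$. It follows for real $g$ by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{value}]
Proposition \ref{punish} and Lemma \ref{laplace}(i) give $J(i,\pi^1,\hat\pi^2)\ge v(i)$ for all $i$ and $\pi^1$. By Lemma \ref{oneshot}(iii) and \eqref{fixed}, there is a stationary policy $\phi^1_g$ with
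\begin{equation}\label{selector}
L_gU_g(i,\phi^1_g(i),a^2)\le U_g(i)\qquad\text{for all }i\text{ and }a^2.
\end{equation}
Lemma \ref{laplace}(iii) shows that $W_g(i,\phi_g^1,\pi^2)\le U_g(i)$. If $g>v(i)$, the right side is finite, and so $J(i,\phi^1_g,\pi^2)\le g$. All the assertions follow.
\end{proof}

To obtain an optimal policy for player 1 we need two further hypotheses.

\begin{assumption}\label{A2}
The chain $\{X_n\}$ is irreducible under every deterministic stationary profile.
\end{assumption}

\begin{assumption}\label{A3}
$S$ is finite, and one of the following holds.
\begin{itemize}
\item[(a)] All action sets are finite.
\item[(b)] For each $i$, $R(i,a,s)/s$ converges as $s\to\infty$ to a finite limit $\bar\rho(i,a)$, uniformly in $a\in A(i)$.
\end{itemize}
\end{assumption}

Neither alternative restricts the sojourn times. Condition (b) holds, for instance, when the running cost does not depend on the time elapsed since the last jump.

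\begin{lemma}\label{irred}
Let Assumption \ref{A2} hold.
\begin{itemize}
\item[(i)] $U_g$ is either finite everywhere or infinite everywhere. In particular, $v$ is constant.
\item[(ii)] Let $h:S\to[0,\infty)$ be not identically zero and let $0\le\beta<\infty$. Suppose that for each $i$ there is $\mu_i\in\mathcal P(A(i))$ with $Q_gh(i,\mu_i)\le\beta h(i)$. Then $h>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Call $D\subset S$ closed if for each $i\in D$ there is $a\in A(i)$ with $\sum_{j\in D}p_{ij}(a)=1$. By Assumption \ref{A2}, the only closed sets are $\emptyset$ and $S$. If $U_g(i)<\infty$, then by \eqref{fixed} some $a$ satisfies $L_gU_g(i,a)<\infty$. Since $q_g>0$, the set $\{U_g<\infty\}$ is closed. If $h(i)=0$, then some $a$ satisfies $Q_gh(i,a)=0$, so $\{h=0\}$ is closed.
\end{proof}

\begin{lemma}\label{strict}
Let $S$ be finite, $h:S\to(0,\infty)$, $g<g'$ and $B<\infty$. Let $\mathcal M(i)\subset\mathcal P(A(i))$ be sets such that
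\[
Q_gh(i,\mu)\le h(i),\qquad r_{g'}(i,\mu)\le B\qquad\text{for all }i\text{ and }\mu\in\mathcal M(i).
\]
If $\pi_n\in\mathcal M(X_n)$ for all $n$, then $J(i,\pi)\le g'$ for all $i$.
\end{lemma}
\begin{proof}
The function $e^{C(i,a)}\int e^{R(i,a,s)-gs}(1-e^{-(g'-g)s})\,dF_{i,a}(s)$ is positive and l.s.c. on the compact set $\K$. Hence $q_{g'}+d\le q_g$ for some constant $d>0$. It follows that $Q_{g'}h(i,\mu)\le h(i)-d\min h$ for $\mu\in\mathcal M(i)$. The finite function $U=Bh/(d\min h)$ therefore satisfies $L_{g'}U(i,\mu)\le U(i)$ for these $\mu$. Apply Lemma \ref{laplace}.
\end{proof}

\begin{lemma}\label{limit}
Let Assumptions \ref{A2} and \ref{A3} hold. Let $g_k\downarrow g\in\mathbb R$, with every $U_{g_k}$ finite. Let $\mathcal M(i)$ be the set of limits of convergent sequences $(\mu_k)$ in $\mathcal P(A(i))$ such that
\[
L_{g_k}U_{g_k}(i,\mu_k)\le U_{g_k}(i)\qquad\text{for all }k.
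\]
Suppose that each $\mathcal M(i)$ is nonempty. If $\pi_n\in\mathcal M(X_n)$ for all $n$, then $J(i,\pi)\le g$ for all $i$.
\end{lemma}
\begin{proof}
Along a subsequence, $U_{g_k}/\sum_jU_{g_k}(j)$ converges to a probability vector $h$. By \eqref{lsc}, $Q_gh(i,\mu)\le h(i)$ for all $\mu\in\mathcal M(i)$. Lemma \ref{irred}(ii) gives $h>0$. By Lemma \ref{strict}, it remains to bound $r_{g'}(i,\mu)$ over $\mu\in\mathcal M(i)$ for each $g'>g$.

In case (a), let $\mu=\lim\mu_k$. For large $k$ we have $g_k<g'$, the support of $\mu_k$ contains that of $\mu$, and $r_{g_k}(i,\mu_k)<\infty$. So $r_{g'}(i,\cdot)$ is finite on the support of $\mu$. Hence $r_{g'}(i,\mu)$ is at most the largest finite value of $r_{g'}$ on the finite set $\K$.

In case (b), put $\epsilon=(g'-g)/3$. There is a constant $K_1$ such that $|R(i,a,s)-\bar\rho(i,a)s|\le\epsilon s+K_1$ for all $i,a,s$. Let $x=\bar\rho(i,a)-g-\epsilon$. Then
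\begin{align*}
\int_0^se^{R(i,a,u)-g'u}du&\le e^{K_1}\int_0^se^{(x-\epsilon)u}du\le\frac{e^{K_1}}\epsilon(1+e^{xs})\\
&\le\frac{e^{2K_1}}\epsilon\big(1+e^{R(i,a,s)-gs}\big).
\end{align*}
Thus $r_{g'}\le K_2(1+q_g)$ on $\K$ for some constant $K_2$. Finally, $q_g(i,\mu)\le\max h/\min h$ for $\mu\in\mathcal M(i)$.
\end{proof}

\begin{theorem}\label{saddle}
Let $N=2$ and let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. The value is constant and player 1 has a stationary optimal policy. In particular, the game has a saddle point.
\end{theorem}
\begin{proof}
The value is constant by Lemma \ref{irred}(i). If $V=\infty$, every policy of player 1 is optimal. Otherwise $V$ is real by Lemma \ref{laplace}(i). Choose $g_k>V$ decreasing to $V$ such that the policies $\phi^1_{g_k}$ of \eqref{selector} converge to some $\phi^1$. Then $\phi^1(i)\otimes\nu\in\mathcal M(i)$ for every $\nu\in\mathcal P(A^2(i))$. Lemma \ref{limit} gives $J(i,\phi^1,\pi^2)\le V$ for all $\pi^2$.
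\end{proof}

\section{Non-zero Sum Game Model}
We keep the dynamics and policies of Section 2. Each of the $N$ players now has an immediate cost $C^m$, a running cost $\rho^m$ and a risk parameter $\theta_m>0$. Player $m$ minimises $J^m$, defined by \eqref{J} from these data. Assumptions \ref{A1} and \ref{A3} are understood to hold for the costs of every player. Scaling each player's costs separately, we may again take $\theta_m=1$.

\begin{definition}
Let $\varepsilon\ge0$. A profile $\pi_*$ is an $\varepsilon$-Nash equilibrium if
\[
J^m(i,\pi_*)\le J^m(i,\pi^m,\pi_*^{-m})+\varepsilon
\]
for all $i\in S$, all $m$ and all policies $\pi^m$. When $\varepsilon=0$ it is a Nash equilibrium.
\end{definition}

The objects of Section 3 carry a superscript $m$ when they are built from the costs of player $m$, with $\val_m$ in place of $\val_1$. Under Assumption \ref{A2}, each $v^m$ is a constant. By Proposition \ref{punish}, the other players have policies $\hat\pi^{-m}$ such that
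\begin{equation}\label{threat}
W^m_g(j,\pi^m,\hat\pi^{-m})=\infty\qquad\text{for all }j\in S,\ \pi^m\text{ and }g<v^m.
\end{equation}

\section{Analysis of Non-Zero Sum Game}
We first find a profile under which no player pays much more than $v^m$. We then remove its randomisation, so that every deviation becomes visible.

\begin{lemma}\label{path}
Let Assumption \ref{A2} hold. Then $v^m>-\infty$ for all $m$. For each $\varepsilon>0$ there is a stationary profile $\phi$ with
\[
J^m(i,\phi)\le v^m+\varepsilon\qquad\text{for all $i$ and $m$.}
\]
If Assumption \ref{A3} also holds, this is true for $\varepsilon=0$.
\end{lemma}
\begin{proof}
Let $I=\{m:v^m<\infty\}$. Nothing is required of the players outside $I$. For $m\in I$ choose a real number $g^m>v^m$. At each state $i$ apply Lemma \ref{oneshot}(ii), with $f^m=L^m_{g^m}U^m_{g^m}(i,\cdot)$ for $m\in I$ and $f^m=0$ otherwise. By \eqref{fixed} we obtain a stationary profile $\phi$ such that
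\begin{equation}\label{all}
L^m_{g^m}U^m_{g^m}(i,\phi(i))\le U^m_{g^m}(i)<\infty\qquad(i\in S,\ m\in I).
\end{equation}
Lemma \ref{laplace} gives $J^m(i,\phi)\le g^m$. Since $J^m$ has a uniform lower bound, $v^m>-\infty$. The choice $g^m=v^m+\varepsilon$ proves the second claim.

Under Assumption \ref{A3}, let $\phi_k$ satisfy \eqref{all} with $g^m=v^m+1/k$. A subsequence converges to a stationary profile $\phi$. Apply Lemma \ref{limit} along this subsequence to each player in $I$.
\end{proof}

\begin{lemma}\label{pure}
For each stationary profile $\phi$ there is a deterministic Markov profile $f=(f_n)$, with $f_n(i)\in A(i)$, such that $J^m(i,f)\le J^m(i,\phi)$ for all $i$ and $m$.
\end{lemma}
\begin{proof}
Let $\xi_n(i)$, for $n\ge0$ and $i\in S$, be independent random elements, where $\xi_n(i)$ has law $\phi(i)$. Each realisation of $\xi$ is a deterministic Markov profile. By Lemma \ref{laplace}(ii), $W^m_g(i_0,\xi)$ equals
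\[
\sum_{n\ge0}\ \sum_{i_1,\dots,i_n}r^m_g(i_n,\xi_n(i_n))\prod_{k<n}\Big[q^m_g(i_k,\xi_k(i_k))\,p_{i_ki_{k+1}}(\xi_k(i_k))\Big].
\]
The factors in each term belong to different stages and are therefore independent. Taking the mean replaces each factor by its integral against $\phi$, and the resulting sum is $W^m_g(i_0,\phi)$.

There are only countably many triples $(m,i,g)$ with $g$ rational and $W^m_g(i,\phi)<\infty$. Almost surely, $W^m_g(i,\xi)<\infty$ for all of them. Let $f$ be such a realisation and use Lemma \ref{laplace}(i).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Consider the $N$-player game with arbitrary positive risk parameters.
\begin{itemize}
\item[(i)] Under Assumptions \ref{A1} and \ref{A2}, an $\varepsilon$-Nash equilibrium exists for every $\varepsilon>0$.
\item[(ii)] Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, a Nash equilibrium exists.
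\end{itemize}
In both cases the players follow a deterministic Markov profile as long as nobody deviates.
\end{theorem}
\begin{proof}
Take $\varepsilon>0$ in case (i) and $\varepsilon=0$ in case (ii). By Lemmas \ref{path} and \ref{pure}, there is a deterministic Markov profile $f$ with
\begin{equation}\label{onpath}
J^m(i,f)\le v^m+\varepsilon\qquad\text{for all $i$ and $m$.}
\end{equation}
Let $\tau=\inf\{n:A_n\ne f_n(X_n)\}$. Define $\pi_*$ as follows. At every stage $n\le\tau$, each player uses the corresponding component of $f_n(X_n)$. If $\tau<\infty$, let $m$ be the least index with $A^m_\tau\ne f^m_\tau(X_\tau)$. From stage $\tau+1$ on, the other players use $\hat\pi^{-m}$, treating $X_{\tau+1}$ as the initial state, while player $m$ follows $f^m$. Clearly $\PP_i^{\pi_*}=\PP_i^f$.

Fix $i$, $m$ and $\pi^m$, and put $\pi=(\pi^m,\pi_*^{-m})$. If $\PP_i^\pi(\tau=\infty)=1$, then $\PP^\pi_i=\PP_i^f$, and player $m$ gains nothing.

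Otherwise $\PP_i^\pi(\tau=n)>0$ for some $n$. On this event, almost surely only player $m$ has deviated, so the others continue with $\hat\pi^{-m}$. Let $g<v^m$. Since $M^m_{n+1}>0$, Lemma \ref{laplace}(ii) and \eqref{threat} give
\[
W^m_g(i,\pi)\ge\E_i^\pi\Big[1_{\{\tau=n\}}M^m_{n+1}W^m_g\big(X_{n+1},\pi[\HH_{n+1}]\big)\Big]=\infty.
\]
Hence $J^m(i,\pi)\ge v^m$. By \eqref{onpath}, $J^m(i,\pi_*)\le J^m(i,\pi)+\varepsilon$.
\end{proof}

\section{Stationary Equilibria}
The contribution of a single sojourn is measured by
\[
\kappa^m=\inf\Big\{g:\sup_{\K}\,(q^m_g+r^m_g)<\infty\Big\}.
\]
We show that stationary equilibria exist when no profile brings a cost below this level.

\begin{assumption}\label{A4}
$S$ is finite. For every $m$, $\kappa^m<\infty$ and $J^m(i,\pi)\ge\kappa^m$ for all $i$ and $\pi$. In the zero-sum game this is required of the single cost $J$.
\end{assumption}

\begin{theorem}\label{stat}
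Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold.
\begin{itemize}
\item[(i)] The $N$-player game has a stationary Nash equilibrium $\phi$ whose costs $g^m=J^m(i,\phi)$ are real and independent of $i$. For each $m$ with $g^m>\kappa^m$ there is $h^m>0$ such that, for all $i$,
\begin{equation}\label{coupled}
h^m(i)=Q^m_{g^m}h^m(i,\phi(i))=\min_{a^m}Q^m_{g^m}h^m(i,a^m,\phi^{-m}(i)).
\end{equation}
\item[(ii)] The zero-sum game has a stationary saddle point. If $V>\kappa$, there is $h>0$ with $h(i)=\val_1Q_Vh(i,\cdot)$ for all $i$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step 1:} Let $\kappa^m<g_0<g_1\le g$. The part of the integral defining $q^m_g$ that comes from $s>l$ is at most $e^{-(g_1-g_0)l}\sup q^m_{g_0}$. Hence $q^m_g(i,a)$ is finite and jointly continuous for $g>\kappa^m$.

It decreases to $0$ as $g\to\infty$, uniformly by Dini's theorem. Fix $\bar g>\max_m\kappa^m$ with $q^m_{\bar g}<1$ on $\K$ for all $m$. For $g\le-K$ we have $q^m_g\ge\eta e^{-K-(K+g)\delta}$. So there is a real $\underline g$ such that $q^m_g>1$ on $\K$ for all $g\le\underline g$ and all $m$.

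\textbf{Step 2:} Fix $\ell^m\in(\kappa^m,\bar g)$. Consider the compact convex set of all $(\phi,(h^m,g^m)_m)$, where $\phi=(\phi^1,\dots,\phi^N)$ is stationary, $h^m$ is a probability vector on $S$ and $g^m\in[\ell^m,\bar g]$. Put
\[
\beta^m=\sum_iQ^m_{g^m}h^m(i,\phi(i)).
\]
This number is positive. Otherwise Lemma \ref{irred}(ii) would give $h^m>0$, which forces $\beta^m>0$. Define a correspondence by making the following replacements.
\begin{itemize}
\item $\phi^m(i)$ is replaced by the set of minimisers of $\psi\mapsto Q^m_{g^m}h^m(i,\psi,\phi^{-m}(i))$ over $\mathcal P(A^m(i))$.
\item $h^m(i)$ is replaced by $Q^m_{g^m}h^m(i,\phi(i))/\beta^m$.
\item $g^m$ is replaced by the point of $[\ell^m,\bar g]$ nearest to $g^m+\beta^m-1$.
\end{itemize}
The values are nonempty and convex, and the graph is closed by Step 1. Such a correspondence on a compact convex subset of a Hausdorff locally convex space has a fixed point \cite{Fan,Gl}. At a fixed point,
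\begin{equation}\label{beta}
\beta^mh^m(i)=Q^m_{g^m}h^m(i,\phi(i))=\min_{a^m}Q^m_{g^m}h^m(i,a^m,\phi^{-m}(i)).
\end{equation}
Lemma \ref{irred}(ii) gives $h^m>0$. Evaluating \eqref{beta} where $h^m$ is smallest and where it is largest, we get $\min q^m_{g^m}\le\beta^m\le\max q^m_{g^m}$.

If $\beta^m>1$, the third replacement forces $g^m=\bar g$, and then $\beta^m<1$, a contradiction. So $\beta^m\le1$, and therefore $g^m>\underline g$. The third replacement also shows that $\beta^m=1$ unless $g^m=\ell^m$.

\textbf{Step 3:} Let $\ell^m\downarrow\kappa^m$ for all $m$ along a sequence. The corresponding numbers $g^m$ stay in $[\underline g,\bar g]$, so a subsequence of the fixed points converges. Denote the limit again by $(\phi,(h^m,g^m)_m)$. Then $g^m\ge\kappa^m$. By \eqref{lsc}, $Q^m_{g^m}h^m(i,\phi(i))\le h^m(i)$, and hence $h^m>0$. For every $g'>g^m$ the function $r^m_{g'}$ is bounded. Lemma \ref{strict} therefore gives $J^m(i,\phi)\le g^m$.

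It remains to show that $J^m(i,\pi)\ge g^m$ for every $\pi=(\pi^m,\phi^{-m})$. If $g^m=\kappa^m$, this is Assumption \ref{A4}. If $g^m>\kappa^m$, then $\beta^m=1$ at all but finitely many of the fixed points in the subsequence. By continuity, \eqref{beta} passes to the limit and gives \eqref{coupled}. Now \eqref{step}, with $g=g^m$, shows that $\E_i^\pi[M^m_nh^m(X_n)]\ge h^m(i)$. Thus
\[
\E_i^\pi[M^m_n]\ge\min h^m/\max h^m\qquad\text{for all }n.
\]
Since $\min_\K r^m_{g^m}>0$, the series in Lemma \ref{laplace}(ii) diverges. Hence $J^m(i,\pi)\ge g^m$, and (i) is proved.

\textbf{Step 4:} For (ii), repeat Step 2 with a single pair $(h,g)$, replacing $\phi^2(i)$ by the set of maximisers of $\psi\mapsto Q_gh(i,\phi^1(i),\psi)$. At a fixed point,
\[
Q_gh(i,\phi^1(i),\nu)\le\beta h(i)\le Q_gh(i,a^1,\phi^2(i))\qquad\text{for all }\nu\text{ and }a^1,
\]
and $\beta$ and $g$ have the same properties as before. Pass to the limit as in Step 3. By \eqref{lsc}, the left inequality holds in the limit with $1$ in place of $\beta$. Lemma \ref{strict} then gives $J(i,\phi^1,\pi^2)\le g$ for all $\pi^2$.

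If $g=\kappa$, then $J(i,\pi^1,\phi^2)\ge g$ by Assumption \ref{A4}. If $g>\kappa$, the right inequality also holds in the limit with $\beta=1$, and the divergence argument gives the same bound. So $V=g$ and $\phi$ is a saddle point. When $g>\kappa$, the two inequalities give the stated equation.
\end{proof}

Define the decay rate of the sojourn times by
\[
\lambda=\sup\Big\{x\ge0:\sup_{(i,a)\in\K}\int e^{xs}\,dF_{i,a}(s)<\infty\Big\}\in[0,\infty].
\]

\begin{corollary}\label{threshold}
Let $S$ be finite, let Assumptions \ref{A1} and \ref{A2} hold, and let the running costs be bounded. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $\lambda=\infty$.
\item[(b)] $C^m\ge0$ and $\theta_m(\sup\rho^m-\inf\rho^m)\le\lambda$ for all $m$.
\end{itemize}
Then the non-zero sum game has a stationary Nash equilibrium. Under the same conditions on its single cost, the zero-sum game has a stationary saddle point. In case (a), all the equations in Theorem \ref{stat} hold.
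\end{corollary}
\begin{proof}
Normalise $\theta_m=1$ and suppose that $x=\sup\rho^m-g<\lambda$. If $x<0$, then $q^m_g$ and $|x|r^m_g$ are at most $e^{C^m}$. If $x\ge0$, choose $y\in(x,\lambda)$. Then $q^m_g$ and $yr^m_g$ are at most $e^{C^m}\int e^{ys}dF_{i,a}(s)$. Thus $\kappa^m\le\sup\rho^m-\lambda$.

In case (a), $\kappa^m=-\infty$. In case (b), $J^m\ge\inf\rho^m\ge\kappa^m$. Assumption \ref{A4} holds in both cases.
\end{proof}

In the model of \cite{BS} the sojourn times lie in an interval $[0,B]$, and the running costs may be taken constant after time $B$. So case (a) applies, for all values of the risk parameters.

\section{Examples}
In all the examples the risk parameters equal $1$ and the immediate costs vanish. For the first two, let $F$ be any distribution on $(0,\infty)$ whose decay rate $\lambda$ is finite. There is one state, the sojourn time distribution is always $F$, and each of two players has two actions. Player 1 chooses the row and player 2 the column. The running costs are
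\begin{equation}\label{matrices}
\rho^1=\begin{pmatrix}w&0\\0&D\end{pmatrix},\qquad\rho^2=\begin{pmatrix}0&w\\D&0\end{pmatrix}.
\end{equation}
Assumptions \ref{A1}, \ref{A2} and \ref{A3} will hold. We use the following observation.

\smallskip
\noindent$(*)$ \emph{If an action pair at which player $m$ has the constant cost rate $c>\lambda$ is played with positive probability at some stage, then $J^m\ge c-\lambda$.}
\smallskip

\noindent Indeed, for $g<c-\lambda$ we have $r_g^m=(c-g)^{-1}\int(e^{(c-g)s}-1)\,dF(s)=\infty$ at that pair, and Lemma \ref{laplace} applies.

\begin{example}[The bound in Corollary \ref{threshold}(b) is sharp]\label{ex1}
Let $D>\lambda$ and $0<x<D-\lambda$, and take $w(s)=xe^{-s}$. Both running costs have span $D$.

Let $\gamma(y)$ be the cost of a player who, independently at each stage, pays $w$ with probability $y$ and nothing otherwise. Then $\gamma(0)=0$. For $y>0$, the series in Lemma \ref{laplace}(ii) is geometric, and $r_g\le e^x/g$ for $g>0$ at the action pairs involved. So $\gamma(y)$ is the unique positive root $g$ of
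\[
\int\big(1-y+ye^{x(1-e^{-s})}\big)e^{-gs}\,dF(s)=1.
\]
In particular, $\gamma$ is strictly increasing.

Suppose that there is a stationary Nash equilibrium. Player 1 can keep $J^1\le x$ by playing row 1, and player 2 can keep $J^2\le x$ by playing column 2. By $(*)$, neither $(2,2)$ nor $(2,1)$ occurs in equilibrium, so player 1 plays row 1. Player 2 then pays $\gamma(y)$, where $y$ is the probability of column 2. Hence $y=0$. But now player 1 pays $\gamma(1)>0$ and would pay $0$ with row 2. Thus no stationary Nash equilibrium exists.

Next, suppose that the zero-sum game with cost $\rho^1$ has a stationary saddle point, in which column 2 has probability $y$. If $y>0$, then by $(*)$ player 1 plays row 1. The cost is $\gamma(1-y)<\gamma(1)$, so player 2 prefers column 1. If $y=0$, then player 1 plays row 2, and player 2 prefers column 2. Thus no stationary saddle point exists.
\end{example}

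\begin{example}[Memory and irreducibility are needed]\label{ex2}
Let $D>2\lambda$, $w\equiv D/2$ and $0\le\varepsilon<D/2-\lambda$. Suppose that there is an $\varepsilon$-Nash equilibrium in Markov policies. Both costs are at most $D/2+\varepsilon<D-\lambda$, so by $(*)$ player 1 plays row 1 at every stage. Player 2 can then secure $0$, whence $J^2\le\varepsilon$. By $(*)$, column 2 is never played. So player 1 pays at least $D/2-\lambda>\varepsilon$ and could pay $0$. Hence there is no Markov $\varepsilon$-Nash equilibrium, although Theorem \ref{main} provides an exact equilibrium.

Now let \eqref{matrices} be played only once, after which the process enters an absorbing state with zero costs. Only the first mixed actions matter, and the same argument shows that there is no $\varepsilon$-Nash equilibrium in any class of policies. So Assumption \ref{A2} cannot be dropped from Theorem \ref{main}.
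\end{example}

\begin{example}[Assumption \ref{A3} cannot be dropped]\label{ex3}
Only player 1 has a choice, from the compact set $\{0\}\cup\{1/n:n\ge1\}$. In both models below, Assumptions \ref{A1} and \ref{A2} hold and the running costs are bounded. The infimum of $J$ is $0$ and is not attained, so there is neither a Nash equilibrium nor a saddle point.

(a) There is one state, and the sojourn time equals $2^j$ with probability $2^{-j}$, $j\ge1$. Let $R(a,s)=0$ for $s\le1$ and
\[
R(a,s)=c_a(s)\,s\sin^2(\pi\log_2s)\qquad\text{for }s\ge1.
\]
Here $c_0\equiv1$, while $c_{1/n}(s)$ equals $1$ for $s\le2^n$ and $1/n$ for $s>2^n$. Then $\rho=\partial_sR$ is bounded and jointly continuous, and completed sojourns cost nothing. Constant use of the action $1/n$ gives $\mathcal C_t\le2^n+t/n$, so $J\le1/n$.

Under any policy, some action $a$ has positive probability at stage $0$. At $t=2^{j+1/2}$,
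\[
\E[e^{\mathcal C_t}]\ge\PP(A_0=a)\,2^{-j}e^{c_a(t)t}.
\]
Therefore $J>0$.

(b) Here $S$ is infinite and the running costs do not depend on the elapsed time. The states are $0$ and $(j,\pm)$, $j\ge1$. State $0$ lasts one unit of time, costs nothing and leads to $(j,+)$ with probability $p_j(a)$. State $(j,+)$ lasts $j$ units, has cost rate $1$ and leads to $(j,-)$. State $(j,-)$ lasts $j$ units, has cost rate $-1$ and leads to $0$.

Let $p_j(0)$ be proportional to $e^{-j/2}$. Let $p_j(1/n)$ be proportional to the weight that equals $e^{-j/2}$ for $j\le n$ and $e^{-jn/(n+1)}$ for $j>n$. These probabilities are continuous in $a$. Put $b_0=1/2$ and $b_{1/n}=1/(n+1)$. For fixed $a$, the quantity $p_j(a)e^{(1-b_a)j}$ is bounded above and bounded away from zero.

Start from state $0$. Completed excursions cost nothing, and the current excursion began at one of at most $t+1$ integer times. So constant use of $a$ gives
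\[
\E[e^{\mathcal C_t}]\le1+(t+1)\sum_jp_j(a)e^{\min(j,t)}=O(te^{b_at}),
\]
that is, $J\le b_a$. Under any policy, some $a$ has $\PP(A_0=a)>0$, and $\E[e^{\mathcal C_{j+1}}]\ge\PP(A_0=a)p_j(a)e^j$. Therefore $J\ge b_a>0$.
\end{example}

\section{Conclusion}
Under Assumption \ref{A1}, which imposes no tail condition on the sojourn times, zero-sum games on a countable state space have a value. Irreducibility gives $\varepsilon$-Nash equilibria for any finite number of players, and Assumption \ref{A3} then gives exact equilibria and saddle points. Heavy tails can destroy stationary equilibria, and Corollary \ref{threshold} together with Example \ref{ex1} locates the threshold for finite irreducible models with nonnegative immediate costs. The proofs use the positivity of the risk parameters and the countability of the state space. We leave open the corresponding questions for negative risk parameters and for uncountable state spaces.

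\end{document}
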